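Claude

*Autonomous unpublished manuscript*

*Research article*

# A short proof of the misclassification bound for transfer learning in sparse linear discriminant analysis

**Abstract:** We give a short, self-contained proof of the misclassification bound of Wang, Ma, Li and Lin for the Trans-LPD classifier. The excess risk is quadratic in the estimation error, so a crude bound based only on the $\ell_1$ norm of the discriminant direction already gives their rate. That bound follows from one chi-square inequality, applied to finitely many vectors, and an averaging identity. The proof uses no cone condition, covering argument or quoted restricted eigenvalue theorem. It also reduces the target-sample term from $\sqrt{s\log p/n_T}$ to $1/n_T$. If the source set grows very rapidly, one further term is needed, and an example shows that it cannot be omitted.

**Keywords:** transfer learning; linear programming discriminant; excess risk; Maurey's empirical method

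**Mathematics Subject Classification:** 62H30, 62R07

## 1. Introduction

A classifier trained on a small study can often be improved with data from related studies. For linear discriminant analysis (LDA), procedures of this kind have recently been proposed in [1–3]. This paper concerns the Trans-LPD method of Wang et al. [1], which applies the linear programming discriminant (LPD) of Cai and Liu [4] to pooled moments.

Let the target classes be $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$ in $\mathbb R^p$, $p\ge2$, with equal priors. Put $\mu=(\mu_1+\mu_2)/2$, $\delta=\mu_1-\mu_2$ and $\beta=\Sigma^{-1}\delta$. Write $R(w,a)$ for the error rate of the rule that assigns $z$ to class 1 when $(z-a)^\top w\ge0$. No rule has a smaller error than Fisher's, namely
$$R=R(\beta,\mu)=\Phi\big(-\sqrt{\Delta_R}/2\big),\qquad \Delta_R=\beta^\top\Sigma\beta. \tag{1.1}$$

Existing analyses for an $s$-sparse $\beta$ follow two routes. The first controls the sample covariance entry by entry [4, 5]. It is elementary, but it produces the term $\|\beta\|_1^2\sqrt{\log p/n}$, which can exceed the rate in [1] by a factor $\sqrt s$. The second confines the estimation error to a cone and applies a restricted eigenvalue bound. This is the route of [1], where that bound is invoked without proof. Sharp rates for a single study are given by Cai and Zhang [6] and Fang et al. [7].

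The restricted eigenvalue bound is the substantial step of the second route. Raskutti et al. [8] proved it by Gaussian comparison. Oliveira [9] and Lecué and Mendelson [10] first bound the quadratic form on all sparse vectors, by a PAC-Bayesian argument and by VC theory respectively. They then pass to general vectors by Maurey's empirical method [11].

Our proof shortens this route in two places.

- The excess risk is of second order in the estimation error, as shown by Girard [12]. For the rate in [1], it is therefore enough to bound the *squared* error by the tuning parameter times $\|\beta\|_1$. The support of $\beta$ and the cone play no role.
- Maurey's random vector takes only finitely many values. A union bound over these values replaces the whole first stage of [9, 10], and it allows the studies to have different covariances.

The averaging identity itself is that of [9, Lemma 5.1] and [10, Lemma 2.7]. Its finite-grid form is known in quadratic optimization [13, Theorem 3.2]. Our contribution is the resulting proof, together with the sharper statement in Theorem 2.1 and the example in Section 3.

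### 1.1. Model set-up

Index the target training sample by $k=0$ and the auxiliary studies by $k=1,\dots,K$. For $j=1,2$, study $k$ contains $n_j^{(k)}\ge1$ observations from $N(\mu_j^{(k)},\Sigma^{(k)})$. All observations are independent, and the parameters for $k=0$ are those of the target. Put $n^{(k)}=n_1^{(k)}+n_2^{(k)}$, $n_T=n^{(0)}$ and $\delta^{(k)}=\mu_1^{(k)}-\mu_2^{(k)}$.

Let $\bar x^{(k)},\bar y^{(k)}$ be the class averages of study $k$. Let $W^{(k)}$ be the sum of the outer products of its observations, each centered at its class average. Fix a nonrandom $S\subseteq\{1,\dots,K\}$. Sums over $k$ run over $S\cup\{0\}$, and $N=\sum_kn^{(k)}$. With
$$\widehat\Sigma=\frac1N\sum_kW^{(k)},\qquad \widehat\delta=\sum_k\frac{n^{(k)}}N\big(\bar x^{(k)}-\bar y^{(k)}\big),\qquad \widehat\mu=\frac{\bar x^{(0)}+\bar y^{(0)}}2,$$
the Trans-LPD estimator is
$$\widehat\beta\in\arg\min\big\{\|w\|_1:\ \|\widehat\Sigma w-\widehat\delta\|_\infty\le\lambda\big\}. \tag{1.2}$$
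The minimizer is chosen as a measurable function of $(\widehat\Sigma,\widehat\delta)$, and $\widehat\beta=0$ if the program is infeasible. The conditional misclassification rate is $R_n^S=R(\widehat\beta,\widehat\mu)$.

The population moments, the transfer bias and the noise level are
$$\Sigma_P=\sum_k\frac{n^{(k)}}N\Sigma^{(k)},\quad \delta_P=\sum_k\frac{n^{(k)}}N\delta^{(k)},\quad \eta_S=\|\Sigma_P\beta-\delta_P\|_\infty,\quad \ell=\sqrt{\frac{\log(pK)}N}.$$
The main result of Wang et al. [1, Theorem 2.1] reads
$$\left|\frac{R_n^S}R-1\right|=O_p(a_S),\qquad a_S=\sqrt s\,(\ell+\eta_S)+\sqrt{\frac{s\log p}{n_T}}. \tag{1.3}$$

### 1.2. Article structure and notations

Section 2 states the results, Section 3 treats an example with many small studies, and Section 4 concludes. The Appendix contains the proofs.

We write $e_1,\dots,e_p$ for the coordinate vectors, $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\preceq$ for the positive semidefinite order. The positive constants $c,C$ depend only on the constants in the assumptions and may change between occurrences.

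## 2. Risk bounds for Trans-LPD

### 2.1. Rationale and moment equations

Suppose that $b$ is feasible in (1.2), and put $u=\widehat\beta-b$. Minimality and Hölder's inequality give
$$\|\widehat\beta\|_1\le\|b\|_1,\qquad \|u\|_1\le2\|b\|_1,\qquad u^\top\widehat\Sigma u\le2\lambda\|u\|_1. \tag{2.1}$$
The task is thus to find a feasible $b$ near $\beta$ and to replace $u^\top\widehat\Sigma u$ by $\|u\|_2^2$.

By Cochran's theorem, $W^{(k)}$ is independent of the class averages and is distributed as a sum of $n^{(k)}-2$ outer products of independent $N(0,\Sigma^{(k)})$ vectors. Also $\widehat\delta\sim N(\delta_P,V)$. Explicitly,
$$\bar\Sigma:=E\widehat\Sigma=\sum_k\frac{n^{(k)}-2}N\Sigma^{(k)},\qquad V=\sum_k\Big(\frac{n^{(k)}}N\Big)^2\Big(\frac1{n_1^{(k)}}+\frac1{n_2^{(k)}}\Big)\Sigma^{(k)}.$$
We measure the degrees of freedom lost by centering through
$$\kappa=(|S|+1)/N.$$

### 2.2. Asymptotic properties of Trans-LPD

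The assumptions are those of [1].

**(C1).** Uniformly in $0\le k\le K$, we have $n_1^{(k)}\asymp n_2^{(k)}$ and $C_1I\preceq\Sigma^{(k)}\preceq C_2I$, where $C_1>0$. In addition, $\Delta_R\asymp1$.

**(C2).** The vector $\beta$ has at most $s$ nonzero entries. The sample sizes satisfy $n_T\ge Cs\log p$, $\min_{k\ge1}n^{(k)}\ge C\log(pK)$ and $N\ge Cs\log(pK)$.

The tuning parameter satisfies
$$A(\ell+\eta_S)\le\lambda\le A'(\ell+\eta_S), \tag{2.2}$$
where $A\le A'$ are constants and $A$ is sufficiently large, as in [1, Lemma 2.1].

Condition C1 gives $\|\beta\|_2\asymp1$, $R\ge c$, and
$$\|\bar\Sigma-\Sigma_P\|_2\le2C_2\kappa,\qquad C_1(1-2\kappa)I\preceq\bar\Sigma\preceq C_2I,\qquad \frac cNI\preceq V\preceq\frac CNI. \tag{2.3}$$
To obtain (1.3), we use C2 only through $\|\beta\|_1\le C\sqrt s$.

**Lemma 2.1.** *Assume C1. Let $\kappa\le1/4$, $\ell\le c$ and $\lambda\ge A\ell$, with $c$ sufficiently small and $A$ sufficiently large. Let $b$ be a nonrandom vector such that*
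$$\|\bar\Sigma b-\delta_P\|_\infty\le\lambda/2,\qquad \|b-\beta\|_2\le1,\qquad \lambda\|b\|_1\le1.$$
*Then, with probability at least $1-C/(pK)$,*
$$\|\widehat\beta\|_1\le\|b\|_1,\qquad \|\widehat\beta-b\|_2^2\le C\lambda\|\widehat\beta-b\|_1\le2C\lambda\|b\|_1.$$

The next lemma is a version of Girard's inequality [12, Theorem 5.1].

**Lemma 2.2.** *Under C1, for all $w,a\in\mathbb R^p$,*
$$0\le R(w,a)-R\le C\|w-\beta\|_2^2+C\{(a-\mu)^\top w\}^2.$$

In the main case, where $|S|$ is bounded, $p\to\infty$ and $a_S\to0$, the two lemmas give (1.3) at once. Indeed, $\|\bar\Sigma\beta-\delta_P\|_\infty\le\eta_S+C\kappa\le\lambda/2$ eventually, so we may take $b=\beta$. With probability tending to one,
$$0\le R_n^S-R\le C\lambda\|\beta\|_1+C\|\widehat\mu-\mu\|_\infty^2\|\beta\|_1^2. \tag{2.4}$$
The right side is $O_p(a_S)$, because the Gaussian vector $\widehat\mu-\mu$ has maximum norm $O_p(\sqrt{\log p/n_T})$.

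A small change in $b$ and a closer look at $\widehat\mu$ give the general result.

**Theorem 2.1** (Misclassification rate of Trans-LPD). *Under C1 and (2.2), for any sequence of nonrandom source sets,*
$$0\le\frac{R_n^S}R-1=O_p\Big(\lambda\|\beta\|_1+\frac1{n_T}+\kappa^2\Big). \tag{2.5}$$
*Suppose that C2 also holds. Then (1.3) holds whenever $\kappa^2=O(a_S)$. This includes every fixed $S$ and, more generally, $|S|=O(N^{3/4})$. Whatever the size of $S$, $a_S\to0$ implies $R_n^S/R\to1$ in probability.*

Theorem 2.1 of [1] is stated for a fixed source set. If this means that $S$ does not grow, it is contained in Theorem 2.1 above. If it means only that $S$ is nonrandom, then (1.3) is false without a growth restriction, as Section 3 shows, and (2.5) supplies the missing term.

The last term of $a_S$ does not decrease when auxiliary data are added. In (2.5), the target sample enters separately only through $1/n_T$, so the bound displays the gain from transfer.

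The adaptive procedure of [1] starts from a finite family $\mathcal M$ of classifiers built from the training data, including the target-only LPD rule. It minimizes the average of the two class-wise error frequencies on an independent target validation sample. For completeness, we derive its guarantee by the usual hold-out argument, with a smaller constant than in [1, Theorem 2.2].

**Theorem 2.2** (Selection by validation). *Let $R_j$ be the conditional error of candidate $j$, let $R_n$ be that of the selected candidate, and let $n_V$ be the smaller validation class size. For $0<\alpha<1$, given the training data, with probability at least $1-\alpha$,*
$$R_n\le\min_{j\in\mathcal M}R_j+\sqrt{\frac{\log(|\mathcal M|/\alpha)}{n_V}}.$$

In particular, if $\log|\mathcal M|=o(n_V)$, the selected rule is worse than the target-only rule by at most $o_p(1)$.

## 3. An example with many small studies

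Let $p=K\to\infty$ and $S=\{1,\dots,K\}$. Choose even integers $n$ with $n/\log K\to\infty$ and $n^3\log K/K\to0$. Take $n_T=Kn$ and $n^{(k)}=n$ for $k\ge1$, with equal class sizes in each study. Set
$$\Sigma=I,\qquad \delta=\beta=e_1+e_2,\qquad \Sigma^{(k)}=\operatorname{diag}(2,1,\dots,1),\qquad \delta^{(k)}=\Sigma^{(k)}\beta\quad(k\ge1).$$
Conditions C1–C2 hold with $s=2$. Moreover, $\eta_S=0$, $\kappa\asymp1/n$ and
$$a_S\asymp\lambda\asymp\sqrt{\log K/(Kn)}=o(\kappa^2).$$

**Proposition 3.1.** *In this model, $R_n^S-R\ge c\kappa^2$ with probability tending to one. Hence (1.3) fails, and the order of the last term in (2.5) is attained.*

The reason is that centering shrinks each source covariance by the factor $1-2/n$. This bias does not average out over studies, and it rotates the estimated direction.

## 4. Conclusions

The misclassification bound for Trans-LPD follows from Hölder's inequality, a chi-square bound on finitely many vectors, and the quadratic behavior of the risk near Fisher's rule. Exact sparsity is not needed for this rate. The argument also identifies the cost of pooling many small studies. The concentration step uses the distribution of the data only in fixed directions, so an extension to non-Gaussian sources is a natural next question.

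## Appendix

### Appendix A. Proof of Lemma 2.1

*Proof.* Fix $v\in\mathbb R^p$. By Section 2.1, $v^\top\widehat\Sigma v$ is distributed as $C_2\|v\|_2^2N^{-1}\sum_{i\le N}\theta_ig_i^2$, where $0\le\theta_i\le1$ and the $g_i$ are independent standard normal variables. For $|t|\le1/4$, we have $Ee^{t(g_i^2-1)}=e^{-t}(1-2t)^{-1/2}\le e^{2t^2}$. Markov's inequality with $t=\pm\varepsilon/4$ gives
$$P\big\{|v^\top(\widehat\Sigma-\bar\Sigma)v|>C_2\varepsilon\|v\|_2^2\big\}\le2e^{-N\varepsilon^2/8},\qquad 0<\varepsilon\le1. \tag{A.1}$$

**Step 1: Feasibility.** Apply (A.1) with $\varepsilon=4\ell\le1$ to the $3p$ vectors $e_j$ and $e_j\pm b$. Subtracting the quadratic forms at $e_j+b$ and $e_j-b$ shows that, outside an event of probability $6/(pK)$,
$$\|(\widehat\Sigma-\bar\Sigma)b\|_\infty\le C\ell,\qquad \max_j\widehat\Sigma_{jj}\le2C_2.$$
By (2.3) and the normal tail bound, $\|\widehat\delta-\delta_P\|_\infty\le C\ell$ outside an event of probability $2/(pK)$. Hence $\|\widehat\Sigma b-\widehat\delta\|_\infty\le\lambda/2+C\ell\le\lambda$, and (2.1) holds for $u=\widehat\beta-b$.

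**Step 2: A finite set of directions.** Put
$$B=\widehat\Sigma-\frac{C_1}4I,\qquad \varepsilon=\frac{C_1}{4C_2},\qquad m=\Big\lfloor\frac{\varepsilon^2}{32\ell^2}\Big\rfloor.$$
Since $\ell\le c$, we have $m\ge2$ and $1/(m-1)\le C\ell^2$. There are at most $(2p)^m$ sums of $m$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, repetitions allowed. As $\bar\Sigma\succeq(C_1/2)I$, (A.1) gives $v^\top Bv\ge0$ for all these sums $v$, outside an event of probability
$$2(2p)^m(pK)^{-4m}\le2/(pK).$$

**Step 3: Averaging.** Fix data outside the exceptional events, and assume $u\ne0$. Let $Y_1,\dots,Y_m$ be independent, each equal to $\operatorname{sign}(u_j)e_j$ with probability $|u_j|/\|u\|_1$. Then $EY_i=u/\|u\|_1$, and Step 2 applies to $\sum_iY_i$. Taking expectations over the $Y_i$,
$$0\le E\Big(\sum_iY_i\Big)^\top B\Big(\sum_iY_i\Big)\le2C_2m+m(m-1)\frac{u^\top Bu}{\|u\|_1^2}.$$
Rearranging and using (2.1),
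$$\frac{C_1}4\|u\|_2^2\le u^\top\widehat\Sigma u+\frac{2C_2}{m-1}\|u\|_1^2\le2\lambda\|u\|_1+C\lambda^2\|u\|_1^2.$$
Since $\lambda\|u\|_1\le2\lambda\|b\|_1\le2$, the lemma follows. $\square$

### Appendix B. Proof of Lemma 2.2

*Proof.* The lower bound is the optimality of Fisher's rule. Put $d=\sqrt{\Delta_R}$, $\sigma=(w^\top\Sigma w)^{1/2}$ and $Q=(w-\beta)^\top\Sigma(w-\beta)\le C_2\|w-\beta\|_2^2$. If $\sigma<d/2$, then $Q\ge d^2/4\ge c$ and the upper bound is trivial.

Otherwise, let $x=\delta^\top w/(2\sigma)$ and $y=(a-\mu)^\top w/\sigma$. Since $|\Phi''|\le1$,
$$R(w,a)=\tfrac12\{\Phi(-x+y)+\Phi(-x-y)\}\le\Phi(-x)+y^2. \tag{B.1}$$
Also,
$$Q=\sigma^2+d^2-4\sigma x\ge4\sigma(d/2-x).$$
As $\Phi$ is increasing and 1-Lipschitz, $\Phi(-x)\le R+Q/(4\sigma)$. The claim follows because $\sigma\ge d/2\ge c$. $\square$

### Appendix C. Proof of Theorem 2.1

*Proof.* Put $\rho=\lambda\|\beta\|_1+\kappa^2$, and note that $\lambda\le C\rho$. The claim (2.5) is trivial when $\rho$ is bounded away from zero. Passing to subsequences, we may therefore assume that $\rho\to0$ and that $pK$ either diverges or is bounded.

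**Step 1: The direction.** We choose $b$ by a noiseless Lasso. Let $\beta^*=\bar\Sigma^{-1}\Sigma_P\beta$, so that $\|\beta^*-\beta\|_2\le C\kappa$ by (2.3). Let $b$ minimize
$$F(w)=\tfrac12(w-\beta^*)^\top\bar\Sigma(w-\beta^*)+\tfrac\lambda4\|w-\beta\|_1.$$
The optimality condition gives $\|\bar\Sigma b-\Sigma_P\beta\|_\infty\le\lambda/4$, and so $\|\bar\Sigma b-\delta_P\|_\infty\le\lambda/4+\eta_S\le\lambda/2$. The inequality $F(b)\le F(\beta)\le C\kappa^2$ gives
$$\|b-\beta\|_2^2+\lambda\|b-\beta\|_1\le C\kappa^2. \tag{C.1}$$
In particular, $\lambda\|b\|_1\le C\rho$. If $pK\to\infty$, Lemma 2.1 yields
$$\|\widehat\beta-\beta\|_2^2+\lambda\|\widehat\beta\|_1=O_p(\rho). \tag{C.2}$$

If $pK$ is bounded, then $\widehat\Sigma-\bar\Sigma$ and $\widehat\delta-\delta_P$ are $O_p(N^{-1/2})$. With probability tending to one, $\widehat\Sigma$ has a bounded inverse and (1.2) is feasible. Since $\widehat\Sigma(\widehat\beta-b)=O_p(\lambda)$, we get $\widehat\beta-b=O_p(\lambda)$, and (C.2) holds again.

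**Step 2: The midpoint.** The matrix
$$\Gamma=\operatorname{Cov}(\widehat\mu,\widehat\delta)=\frac{n_T}{2N}\Big(\frac1{n_1^{(0)}}-\frac1{n_2^{(0)}}\Big)\Sigma$$
has norm at most $C/N$. Write $\widehat\mu-\mu=\xi+\zeta$, where $\xi=\Gamma V^{-1}(\widehat\delta-\delta_P)$ is the Gaussian regression on $\widehat\delta$.

By (2.3), $\operatorname{Var}\xi=\Gamma V^{-1}\Gamma\preceq CI/N$, so $\|\xi\|_\infty=O_p(\ell)$. By (C.2),
$$|\xi^\top\widehat\beta|\le\|\xi\|_\infty\|\widehat\beta\|_1=O_p(\rho).$$
The centered residual $\zeta$ is independent of $(\widehat\Sigma,\widehat\delta)$, and hence of $\widehat\beta$. Since $\operatorname{Var}\zeta\preceq\operatorname{Var}\widehat\mu\preceq CI/n_T$ and $\|\widehat\beta\|_2=O_p(1)$, we have $\zeta^\top\widehat\beta=O_p(n_T^{-1/2})$. Lemma 2.2 and $R\ge c$ now give (2.5).

Under C2, $\lambda\|\beta\|_1+1/n_T\le Ca_S$, which proves (1.3) when $\kappa^2=O(a_S)$. If $|S|=O(N^{3/4})$, then $\kappa^2=O(N^{-1/2})=O(a_S)$. Finally, $a_S\to0$ forces $N\to\infty$, and C2 gives $|S|/N\le\min\{K/N,\,C/\log(pK)\}\to0$. Thus $\kappa\to0$, and the last assertion follows. $\square$

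**Remark.** Exact sparsity improves the rate with one more step. Suppose that C2 holds, $pK\to\infty$ and $s\lambda^2+\kappa^2\to0$. Splitting $\|\widehat\beta\|_1\le\|b\|_1$ over the support of $\beta$ and its complement gives
$$\|u\|_1\le2\sqrt s\|u\|_2+2\|b-\beta\|_1,\qquad u=\widehat\beta-b.$$
By Lemma 2.1 and (C.1), $\|\widehat\beta-\beta\|_2\le C(\sqrt s\lambda+\kappa)$ with probability tending to one. This is the estimation bound of [1, Lemma 2.1] with the centering term added. Step 2 then gives $R_n^S/R-1=O_p(s\lambda^2+1/n_T+\kappa^2)$.

### Appendix D. Proof of Theorem 2.2

*Proof.* Condition on the training data, and let $j^*$ minimize $R_j$. The difference between the validation errors of $j$ and $j^*$ has mean $R_j-R_{j^*}$. It is a sum of independent terms, and a term from a class of size $\nu$ lies in an interval of length $1/\nu$. The squared lengths sum to at most $2/n_V$.

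Candidate $j$ can be selected only if this difference is nonpositive. If $R_j-R_{j^*}>t>0$, Hoeffding's inequality bounds the probability of that event by $e^{-n_Vt^2}$. Sum over $j$ and take $t^2=\log(|\mathcal M|/\alpha)/n_V$. $\square$

### Appendix E. Proof of Proposition 3.1

*Proof.* The vector $b=\bar\Sigma^{-1}\delta_P$ has two nonzero entries,
$$b_1=\frac{3Kn}{3Kn-4K-2},\qquad b_2=\frac{Kn}{Kn-K-1}.$$
Thus $\|b-\beta\|_2\to0$ and $b_1-b_2\sim1/(3n)$. By Lemma 2.1, with probability tending to one, $\|\widehat\beta-b\|_2^2\le C\lambda=o(n^{-2})$. On this event, for large $K$, we have $\widehat\beta_1-\widehat\beta_2\ge1/(4n)$.

The quantity $x=\delta^\top\widehat\beta/(2\|\widehat\beta\|_2)$ is then positive, and
$$4x^2\le2-\frac{(\widehat\beta_1-\widehat\beta_2)^2}{\|\widehat\beta\|_2^2}\le2-\frac c{n^2}.$$
For $x>0$, the average in (B.1) is even in $y$ and increasing for $y\ge0$. Therefore
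$$R_n^S\ge\Phi(-x)\ge\Phi(-1/\sqrt2)+c/n^2=R+c/n^2.$$
Since $\kappa\asymp1/n$, the proposition follows. $\square$
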